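# Fixed-Point Gradients Suffice: Learning Every Bounded Selective Linear RNN from I.I.D. Tokens with Shared Endings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-Point RNNs are trained by differentiating a single iteration at the fixed-point. Existing arguments for this shortcut are local and require contraction. We prove a global guarantee without contraction, for i.i.d. tokens and training sequences whose endings come from a fixed random pool. In this setting, one-step gradient descent on a squared loss with random readouts learns every selective linear RNN of order $n$ with bounded outputs. The student is a dense RNN of width $n+1$ with a norm cap, and it receives one noisy scalar per sequence. The number of steps needed for accuracy up to length $T$ is polynomial and involves no spectral radius, mixing time or condition number. For an arbitrary bounded target, width $O(n)$ gives a squared error within a factor $O(T^2)$ of the error of the best order-$n$ model on the training lengths, plus any prescribed tolerance. The pool cannot be dropped in general unless noisy parities are easy to learn. It can be dropped for linear dynamical systems and for word problems with uniform group elements.

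## 1 Introduction

Much recent work on sequence models aims to make linear recurrences more expressive. The most general object in this line of work is the dense selective RNN

$$
\mathbf s_t=\mathbf A(x_t)\,\mathbf s_{t-1},\qquad y(x_{1:t})=\mathbf c^\top\mathbf s_t . \tag{1}
$$

It contains every finite automaton and every linear dynamical system, and it is strictly more expressive than its diagonal counterpart (Cirone et al., 2024). Whether training finds the solutions that such models can express is much less clear. Experiments on state-tracking repeatedly show a gap between the two (Shakerinava et al., 2026; Heo et al., 2026).

Movahedi et al. (2025) make an observation that bears on this gap. They represent a dense RNN as the fixed-point of a cheap iteration and differentiate only the last iteration. The resulting *one-step gradient* never passes through the dense recurrence, and yet their models learn to track $A_5$ and $S_5$. Their theoretical explanation assumes a contractive iteration with equal input and state Jacobians, and concludes that the update is a descent direction. This leaves two questions:

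1. Can the one-step gradient reach a global optimum, including for targets that never forget?
2. Can it discover a hidden state when the labels reveal only a scalar output?

We answer both positively, with a suitable loss and data model. We do not compare the one-step gradient with the exact gradient. Instead, we show that it moves the weights towards any teacher whose transition is non-expansive in mean square, in a metric that the learner need not know. We then show that random probes of the future supply such a teacher for every model of the form (1).

**Summary.** Our contributions are:

1. We bound the error of stochastic one-step gradient descent from any initialization, for recurrences that are linear in their weights and admit a nearly non-expansive teacher (Thm. 3.1). The exact gradient can fail under the same hypotheses (Prop. 3.2).
2. For i.i.d. tokens and a shared pool of endings, we obtain polynomial-time learning of every selective linear RNN with bounded outputs, using one extra state coordinate. The guarantee extends to misspecified targets (Thm. 4.1).
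3. We remove the pool for targets of bounded degree, which include linear dynamical systems, and for group word problems (Thm. 4.2). Removing it for all targets would give an efficient algorithm for noisy parities (Prop. 4.3).

## 2 Background

**Dense Selective RNN.** Tokens are drawn independently from a distribution $\mu$ on a set $\Sigma$. They enter through known features $\boldsymbol\phi:\Sigma\to\mathbb R^p$ with

$$
\mathbb E\,\boldsymbol\phi(x)\boldsymbol\phi(x)^\top=\mathbf I,\qquad \|\boldsymbol\phi(x)\|^2\le m . \tag{2}
$$

Let $\mathcal R_n$ be the class of functions (1) with $\mathbf A(x)=\sum_i\phi_i(x)\mathbf A^i$, for arbitrary $\mathbf A^i\in\mathbb R^{n\times n}$ and $\mathbf s_0,\mathbf c\in\mathbb R^n$.

For a uniform alphabet of size $m$, take $\boldsymbol\phi(x)=\sqrt m\,\mathbf e_x$. Every assignment of matrices to tokens is then allowed, including diagonal, Householder and Kronecker structures and all automata with $n$ states. If the features span the constant function, an additive input $\mathbf B\boldsymbol\phi(x_t)$ costs one more coordinate. In particular, with $\boldsymbol\phi(x)=(1,x)$, every linear dynamical system of order $n-1$ belongs to $\mathcal R_n$.

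**Learning Problem.** The target is a measurable function $y$ of a sequence, with values in $[-1,1]$. A label $\tilde y(w)$ for a sequence $w$ has conditional mean $y(w)$ and conditional second moment at most $\sigma^2$, where $\sigma\ge1$. The noise is drawn afresh for each label. A model runs on the tokens alone, and its error up to length $T\ge1$ is

$$
\operatorname{Err}_T(\hat y)=\sum_{t=0}^T\mathbb E\big(\hat y(x_{1:t})-y(x_{1:t})\big)^2 .
$$

We write $C,c$ for positive absolute constants, and $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$.

**Related Works.** The one-step gradient is also called Jacobian-free backpropagation. Fung et al. (2022) and Gelphman et al. (2026) analyze it under contraction and conditioning assumptions. For exact gradients, Hardt et al. (2018) prove that projected SGD learns time-invariant systems whose characteristic polynomial satisfies a positivity condition. They relax this condition by enlarging the student, by an amount that depends on the roots. Regression on the impulse response needs no such condition, but returns a model whose size grows with $T$.

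Spectral and moment methods learn weighted automata and linear systems without gradients (Hsu et al., 2012; Balle et al., 2014; Bakshi et al., 2023). Their guarantees depend on Hankel singular values or related condition numbers. Adaptive queries allow exact learning from noiseless answers (Angluin, 1987; Beimel et al., 2000). Liu & Moitra (2025) and Golowich et al. (2025) give robust query algorithms for low-rank sequence models. They handle dependent tokens, which our Thm. 4.1 does not. In comparison, our data are non-adaptive, our algorithm is a plain gradient iteration, and its output is one weight-tied RNN of almost the true order.

Our proof builds on two earlier ideas. The first is the passivity analysis of output-error identification (Landau, 1976; Ljung, 1977). In particular, Ioannou & Sun (1996, Ch. 4) measure the weight error in an unknown Lyapunov metric, for fully observed, stable, time-invariant systems. The second is the representation of a state by its predictions (Littman et al., 2001). Sun et al. (2016) train predictive filters on their own rollouts, following Ross et al. (2011), and compare with the best one-step predictor on the visited states. Our contribution is to construct, for every target, a small and well-conditioned comparator that is nearly non-expansive. This yields an end-to-end bound against the whole class $\mathcal R_n$.

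## 3 Gradients at the Fixed-Point

We first explain why the one-step gradient can carry global information (Sec. 3.1). We then define the student (Sec. 3.2), state a general convergence theorem (Sec. 3.3), and compare with the exact gradient (Sec. 3.4).

### 3.1 From Descent to Distance

Let $f_\theta(x,\mathbf h)$ be affine in $\theta$. Let $\mathbf h$ and $\mathbf h^\circ$ be fixed-points for a student $\theta$ and a teacher $\theta^\circ$, and put $\mathbf e=\mathbf h-\mathbf h^\circ$. The one-step gradient of $\frac12\|\mathbf e\|^2$ is $\mathbf g=(\partial_\theta f_\theta)^\top\mathbf e$. Therefore

$$
\langle\mathbf g,\theta-\theta^\circ\rangle
=\|\mathbf e\|^2-\big\langle\mathbf e,\;f_{\theta^\circ}(x,\mathbf h)-f_{\theta^\circ}(x,\mathbf h^\circ)\big\rangle .
$$

If the teacher is contractive, the right side is positive whenever $\mathbf e\ne0$. A small step then reduces the distance to $\theta^\circ$, whether or not it reduces the loss. No Lipschitz constant of the student appears. We now remove the need for contraction, and in Sec. 4 the need to observe $\mathbf h^\circ$.

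### 3.2 The Student

Let $\operatorname{cap}$ denote the projection onto the Euclidean ball of radius $50$ in $\mathbb R^d$. The student has weights $\mathbf W=[\mathbf w^0,\mathbf W^1,\dots,\mathbf W^p]$ and states

$$
\mathbf h_0=\mathbf w^0,\qquad
\mathbf h_t=\sum_{i=1}^p\phi_i(x_t)\,\mathbf W^i\operatorname{cap}(\mathbf h_{t-1}). \tag{3}
$$

Equivalently, $\mathbf h_t=\mathbf W\boldsymbol\psi_t$, with $\boldsymbol\psi_0=(1,\mathbf 0)$ and $\boldsymbol\psi_t=(0,\boldsymbol\phi(x_t)\otimes\operatorname{cap}(\mathbf h_{t-1}))$.

This is a Fixed-Point RNN with shifted hidden state dependence and diagonal transition zero. If the right side of (3) is evaluated at the previous iterate, the iteration reaches its unique fixed-point after at most $T+1$ rounds. If a loss has gradient $\mathbf r$ with respect to $\mathbf h_t$, its one-step gradient is $\mathbf r\boldsymbol\psi_t^\top$.

Each training step draws a fresh input and an independent position $t\in\{0,\dots,T\}$ with probability

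$$
\pi_t=\frac{T+1-t}{Z},\qquad Z=\frac{(T+1)(T+2)}2 .
$$

It then computes the student's states and updates

$$
\mathbf W\leftarrow\mathbf W-\eta\,\mathbf r\boldsymbol\psi_t^\top . \tag{4}
$$

After $K$ steps we return a uniformly random one of the iterates $\mathbf W_0,\dots,\mathbf W_{K-1}$.

### 3.3 Convergence Without Contraction

Put $\rho=1+\frac1{2T}$. The next theorem allows any input distribution and any bounded features $\boldsymbol\psi_t(x,\mathbf h_0,\dots,\mathbf h_{t-1})$.

> **Theorem 3.1.** Let $\mathbf h_t=\mathbf W\boldsymbol\psi_t$, let $\mathbf h_t^\circ(x)$ be bounded reference states, and put $\mathbf e_t=\mathbf h_t-\mathbf h_t^\circ$ and $\mathbf e_{-1}=0$. Suppose there are $\mathbf W^\circ$, $\mathbf M\succ0$, numbers $\xi_t\ge0$ and $G>0$, and square-integrable $\mathbf b_t(x)$ such that, for every $\mathbf W$ and $t$:
>
> **(A)** $\mathbb E\|\mathbf W^\circ\boldsymbol\psi_t-\mathbf h_t^\circ\|_{\mathbf M}^2\le\rho\,\mathbb E\|\mathbf e_{t-1}\|_{\mathbf M}^2+\xi_t$.
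>
> **(B)** $\mathbb E[\mathbf r\mid x,t]=\mathbf e_t+\mathbf b_t$ and $\mathbb E\big[\|\mathbf r\|_{\mathbf M}^2\|\boldsymbol\psi_t\|^2\mid x,t\big]\le G^2(1+\|\mathbf e_t\|_{\mathbf M}^2)$.
>
> Let $V_0=\|\mathbf M^{1/2}(\mathbf W_0-\mathbf W^\circ)\|_F^2$. If $\eta G^2\le\frac1{4(T+1)}$, the returned weights satisfy
> $$
> \mathbb E\sum_{t=0}^T\|\mathbf e_t\|_{\mathbf M}^2\le4Z\Big(\frac{V_0}{\eta K}+\eta G^2\Big)+4(T+1)\sum_{t=0}^T\big(\xi_t+\mathbb E\|\mathbf b_t\|_{\mathbf M}^2\big).
> $$
> Proof in App. A.1.

Condition (A) says that one step of the teacher, started from the student's state, barely increases the error on average. Condition (B) says that the residual estimates the error, up to a bias. The metric $\mathbf M$ appears only in the analysis.

### 3.4 Comparison with the Exact Gradient

Thm. 3.1 does not hold because the one-step gradient approximates the exact gradient. The two can behave very differently.

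> **Proposition 3.2.** For every $J$ there is a parity task with $3J$ tokens, dependent inputs, $T=15$ and a scalar capped state, with the following property. Initialize the weights as independent standard Gaussians.
>
> 1. Update (4) reaches expected error $\varepsilon$ in $O(J/\varepsilon^2)$ steps.
> 2. With probability at least $1-e^{-cJ}$, exact gradient flow on the same loss has error at least $c$ at all times.
>
> Proof in App. A.2.

## 4 Learning Hidden States

To apply Thm. 3.1 with scalar labels, we need reference states that evolve non-expansively and that can be estimated from data. Sec. 4.1 provides the first property and Sec. 4.2 the second. The main results follow in Sec. 4.3 and 4.4.

### 4.1 Introducing Predictive States

Let $\gamma=1/\rho$, so that $1-\gamma=\frac1{2T+1}$. A random *ending* $u\sim\nu$ has length $\ell\ge0$ with probability $\nu_\ell=(1-\gamma)\gamma^\ell$, and its tokens are i.i.d. from $\mu$. For functions of an ending, $\|\cdot\|$ denotes the norm of $L^2(\nu)$.

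The predictive state after $t$ tokens is the function

$$
f_t(u)=y(x_{1:t}u).
$$

It evolves by the shift $(\mathsf L_xg)(u)=g(xu)$, that is, $f_t=\mathsf L_{x_t}f_{t-1}$. Splitting off the first token of the ending gives, for every $g$,

$$
\|g\|^2=(1-\gamma)\,g(\emptyset)^2+\gamma\,\mathbb E_x\|\mathsf L_xg\|^2 . \tag{5}
$$

Hence $\mathbb E_x\|\mathsf L_xg\|^2\le\rho\|g\|^2$. In these coordinates every target satisfies the inequality in (A), however its original matrices behave. It remains to compress $f_t$ into a few observable coordinates.

### 4.2 Training with Probes

A *probe map* is a linear map $\mathsf S$ from bounded functions of an ending to $\mathbb R^N$. We require that, for each prefix and each $j$, a single labelled sequence yields an unbiased estimate $\tilde s_j$ of $(\mathsf Sf_t)_j$ with second moment at most $\sigma^2$.

Let $d=q+1$, and number the state coordinates from $0$ to $q$. Before training, draw a uniformly random $\mathbf U\in\mathbb R^{N\times q}$ with orthonormal columns. Define fixed readouts $\mathbf c_0=(1,\mathbf 0)$ and $\mathbf c_j=(0,\mathbf U_{j,:})$ for $1\le j\le N$. Each training step draws $j$ uniformly from $\{0,\dots,N\}$ and applies (4) to the loss

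$$
\frac{N+1}2\big(\mathbf c_j^\top\mathbf h_t-z\big)^2,\qquad
z=\begin{cases}\sqrt{1-\gamma}\;\tilde y(x_{1:t}),&j=0,\\[2pt] \sqrt{N/q}\;\tilde s_j,&j\ge1.\end{cases} \tag{6}
$$

The student predicts $\hat y(x_{1:t})=\mathbf c_0^\top\mathbf h_t/\sqrt{1-\gamma}$. The other readouts are used only during training.

We consider two widths, each with an associated distortion $\kappa$:

$$
(d,\kappa)=(n+1,\;150n)\qquad\text{or}\qquad(d,\kappa)=(16n+257,\;3). \tag{7}
$$

### 4.3 Shared Endings

Draw a pool $u_1,\dots,u_N$ independently from $\nu$, once. A training sequence is a fresh prefix followed either by nothing or by one ending from the pool, and the learner is told which. The probes are

$$
(\mathsf Sg)_j=\frac{g(u_j)}{\sqrt N},\qquad \tilde s_j=\frac{\tilde y(x_{1:t}u_j)}{\sqrt N}.
$$

Sequences longer than a cutoff $H$ receive the label zero. No sequence depends on the target or on the progress of training.

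> **Theorem 4.1.** Let the tokens be i.i.d. with features satisfying (2). Fix $n,T\ge1$, $\varepsilon\in(0,1]$ and a width from (7). There are a cutoff $H=O(T\log(2nT/\varepsilon))$ and values $N$, $1/\eta$, $K_0$, polynomial in $n,m,T,\sigma,1/\varepsilon$ and independent of the target, for which the following holds.
>
> Let $y$ be any target with $|y|\le1$ on sequences of length at most $H$. With probability at least $0.9$ over the pool and $\mathbf U$, for every initialization $\mathbf W_0$ and every $K\ge K_0(1+\|\mathbf W_0\|_F^2)$,
> $$
> \mathbb E\operatorname{Err}_T(\hat y)\;\le\;C\kappa^2T^2\inf_{y^\circ\in\mathcal R_n}\operatorname{Err}_H(y^\circ)\;+\;\varepsilon . \tag{8}
> $$
> In particular, if $y\in\mathcal R_n$, a student of width $n+1$ reaches expected error $\varepsilon$. Proof in App. B.2.

The matrices of the teacher are unrestricted. They may be non-normal, nearly unreachable or nearly unobservable, and they need not forget. For example, the theorem covers every $n$-state automaton on uniform tokens with noisy accept/reject labels.

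### 4.4 Independent Sequences

For some targets, ordinary independent sequences already provide the probes. Suppose $\phi_1\equiv1$. We say that a function has *degree at most $D$* if, on each length, it is a linear combination of products $\prod_i\phi_{\alpha_i}(x_i)$ with at most $D$ non-constant factors.

> **Theorem 4.2.** In each of the following cases there are probes that use only independent sequences of i.i.d. tokens.
>
> **(a)** Let $\phi_1\equiv1$ and fix $D$. Then Thm. 4.1 holds with the infimum in (8) restricted to members of $\mathcal R_n$ of degree at most $D$. The degrees of the polynomials depend on $D$.
>
> **(b)** Let the tokens be uniform on a finite group $\Gamma$, with one-hot features. Let $y(x_{1:t})=\beta(x_1\cdots x_t)$ for any $\beta:\Gamma\to[-1,1]$. With probability at least $0.9$ over $\mathbf U$, a student of width $|\Gamma|+1$ reaches $\mathbb E\operatorname{Err}_T\le\varepsilon$ in a number of steps polynomial in $|\Gamma|,T,\sigma,1/\varepsilon$ and $\|\mathbf W_0\|_F$.
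>
> Proof in App. B.3.

Take $D=1$ in part (a). It shows that every linear dynamical system of order $n_0$, with bounded, centered, isotropic inputs and outputs bounded by one on the training lengths, is learned at width $n_0+2$. No condition on the characteristic polynomial is needed. Part (b) covers $A_5$ and $S_5$, even when the label is one noisy bit and the multiplication table is unknown.

For general targets, the familiar obstruction from noisy parities applies (cf. Kearns et al., 1994).

> **Proposition 4.3.** Suppose a polynomial-time algorithm receives independent uniform binary sequences with noisy labels on all prefixes. Suppose that for every $y\in\mathcal R_n$ with $|y|\le1$ it returns, with probability $2/3$, an efficiently computable $\hat y$ with $\operatorname{Err}_T(\hat y)\le0.01$. Then parities with noise rate $1/4$ can be learned in polynomial time. Proof in App. B.4.

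## 5 Discussion

Our results separate two difficulties in training a recurrent model. One is deciding what the state should remember, and the other is finding weights that maintain such a state. Random probes of the future resolve the first. Once they do, the second requires no gradient through time, even if the target has unlimited memory.

The guarantees have limits. Sec. 4 assumes i.i.d. tokens and uses the probe loss (6). The polynomials are large and we have not optimized them. Accuracy is guaranteed only up to length $T$, and the forward pass is not accelerated.

We also do not train a diagonal gate. Bounded causal features, such as the states of a frozen diagonal scan, can be appended to $\boldsymbol\psi_t$. The comparator gives them weight zero, so only $G$ changes. Training weights that sit before such a scan, as FP-Mamba does, is not covered.

**Conclusion.** With i.i.d. tokens and shared endings, the gradient at the fixed-point learns the whole class of bounded dense selective linear RNNs in polynomial time and at almost the true order. Extending this to dependent tokens, and reducing the factor $T^2$ in (8), are natural next steps.

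# Appendices

## A Gradients at the Fixed-Point (Sec. 3)

### A.1 Proof for Theorem 3.1 (Convergence without contraction)

Condition on the current weights $\mathbf W$, and define

$$
V=\|\mathbf M^{1/2}(\mathbf W-\mathbf W^\circ)\|_F^2,\qquad
E_t=\mathbb E\|\mathbf e_t\|_{\mathbf M}^2,\qquad
\mathcal E=\sum_{t=0}^TE_t,\qquad
B=\sum_{t=0}^T\big(\xi_t+\mathbb E\|\mathbf b_t\|_{\mathbf M}^2\big).
$$

Put $\mathbf a_t=\mathbf W^\circ\boldsymbol\psi_t-\mathbf h_t^\circ$ and $\boldsymbol\delta_t=(\mathbf W-\mathbf W^\circ)\boldsymbol\psi_t=\mathbf e_t-\mathbf a_t$. Let $V'$ be the value of $V$ after one update. Expanding the square and using (B) gives

$$
\mathbb EV'\le V-2\eta\sum_t\pi_t\,\mathbb E\langle\mathbf e_t+\mathbf b_t,\boldsymbol\delta_t\rangle_{\mathbf M}+\eta^2G^2\Big(1+\sum_t\pi_tE_t\Big).
$$

Since $\mathbf a_t=\mathbf e_t-\boldsymbol\delta_t$, we have

$$
2\langle\mathbf e_t,\boldsymbol\delta_t\rangle_{\mathbf M}=\|\mathbf e_t\|_{\mathbf M}^2+\|\boldsymbol\delta_t\|_{\mathbf M}^2-\|\mathbf a_t\|_{\mathbf M}^2 .
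$$

Also $2\langle\mathbf b_t,\boldsymbol\delta_t\rangle_{\mathbf M}\ge-\|\mathbf b_t\|_{\mathbf M}^2-\|\boldsymbol\delta_t\|_{\mathbf M}^2$. Adding the two and applying (A),

$$
2\,\mathbb E\langle\mathbf e_t+\mathbf b_t,\boldsymbol\delta_t\rangle_{\mathbf M}\ge E_t-\rho E_{t-1}-\xi_t-\mathbb E\|\mathbf b_t\|_{\mathbf M}^2 .
$$

Set $\pi_{T+1}=0$. For $0\le t\le T$,

$$
\pi_t-\rho\,\pi_{t+1}=\frac1Z\Big(1-\frac{T-t}{2T}\Big)\ge\frac1{2Z},\qquad \pi_t\le\frac{T+1}Z .
$$

As $E_{-1}=0$, summation by parts gives $\sum_t\pi_t(E_t-\rho E_{t-1})\ge\mathcal E/(2Z)$. The condition on $\eta$ gives $\eta G^2\sum_t\pi_tE_t\le\mathcal E/(4Z)$. Hence

$$
\mathbb EV'\le V-\frac{\eta}{4Z}\,\mathcal E+\eta\,\frac{T+1}Z\,B+\eta^2G^2 .
$$

Take expectations over $\mathbf W$, sum over the $K$ steps, and use $V\ge0$. Multiplying by $4Z/(\eta K)$ gives the claim. ∎

### A.2 Proof for Proposition 3.2 (The exact gradient can fail)

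Draw $i$ uniformly from $\{1,\dots,J\}$, and let $x_0,\dots,x_{15}$ be the sequence $\mathtt s_i,\mathtt a_i,\mathtt a_i,\mathtt p_i,\dots,\mathtt p_i$. The model has one weight per token:

$$
h_0=W_{x_0},\qquad h_t=W_{x_t}\operatorname{cap}(h_{t-1}).
$$

The target is the parity of the number of tokens $\mathtt a_i$ read so far, namely $h^\circ=(1,-1,1,\dots,1)$. The loss is $\frac12\sum_t\pi_t\mathbb E(h_t-h_t^\circ)^2$, and the error is $\sum_t\mathbb E(h_t-h_t^\circ)^2$.

**One-step gradient.** Give each triple $(\mathtt s_i,\mathtt a_i,\mathtt p_i)$ the teacher weights $(1,-1,1)$. The cap does not increase the distance to $\pm1$, so (A) holds with $\mathbf M=1$ and $\xi_t=0$. Condition (B) holds with $r=e_t$, $b_t=0$ and $G=50$. Since $\mathbb EV_0=6J$, Thm. 3.1 with $\eta=c\varepsilon$ proves the first claim.

**Exact gradient.** The loss is a positive multiple of $\sum_i\mathcal L_i$, where $\mathcal L_i=\sum_t(16-t)(h_t-h_t^\circ)^2$ is evaluated on sequence $i$. Each $\mathcal L_i$ depends on its own triple of weights. Gradient flow therefore moves each triple continuously and does not increase any $\mathcal L_i$.

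If $W_{\mathtt s_i}W_{\mathtt a_i}=0$, then $h_t=0$ for all $t\ge1$, so $\mathcal L_i\ge120$. A triple thus cannot leave the open set

$$
\{W_{\mathtt s_i}W_{\mathtt a_i}>0,\ \mathcal L_i<120\}.
$$

This set contains $(1,1,1)$, where $\mathcal L_i=60$, so its Gaussian measure is an absolute constant $c_0>0$. Inside it, $h_1>0$ while $h_1^\circ=-1$. By a Chernoff bound, at least $c_0J/2$ triples start there with probability at least $1-e^{-c_0J/8}$. The error then remains at least $c_0/2$. ∎

## B Learning Hidden States (Sec. 4)

### B.1 From Probes to a Comparator

Throughout, $y$ is defined and bounded by one on all sequences. We consider spaces $\mathcal H$ of bounded functions on which $\|\cdot\|$ is a norm, and write $\Pi$ for the orthogonal projection of $L^2(\nu)$ onto $\mathcal H$.

> **Lemma B.1.** Take a width from (7), and let $N\ge16q+256$. Suppose $\dim\mathcal H\le n$ and, for some $\zeta\ge0$:
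>
> **(i)** $\sum_{t=0}^T\mathbb E\|f_t-\Pi f_t\|^2\le\zeta$ and $\sum_{t=0}^T\mathbb E\|\mathsf S(f_t-\Pi f_t)\|^2\le100\zeta$.
>
> **(ii)** There are $g_t\in L^2(\nu)$, depending on $x_{1:t}$ and linear in $\boldsymbol\phi(x_t)$ for fixed $x_{1:t-1}$, with $\sum_{t=1}^T\mathbb E\|f_t-g_t\|^2\le\zeta$.
>
> **(iii)** Every $g\in\mathcal H$ satisfies $\|\mathsf Sg\|\le2\|g\|$ and $(1-\gamma)g(\emptyset)^2+\|\mathsf Sg\|^2\ge\frac14\|g\|^2$.
>
> Let
> $$\eta=\frac{c\,\varepsilon}{\kappa^2m\sigma^2N^3T^3},\qquad K\ge\frac{C\kappa^2T^3(n+\|\mathbf W_0\|_F^2)}{\eta\,\varepsilon}.$$
> With probability at least $0.95$ over $\mathbf U$, for all such $\mathbf W_0$ and $K$,
> $$\mathbb E\operatorname{Err}_T(\hat y)\le C_0\kappa^2T^2\zeta+\varepsilon/2,$$
> where $C_0\ge1$ is an absolute constant.

We use two standard facts about an $a\times b$ standard Gaussian matrix with $a\ge b$:

- Its singular values lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001).
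- If $a=b$, its smallest singular value is at least $s/\sqrt a$, except with probability $s$ (Edelman, 1988). By adding columns, the same bound holds for $b\le a$.

**Step 1: The random readouts.** Write $\mathbf U=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$, with $\mathbf X$ an $N\times q$ standard Gaussian matrix. On the subspace $\mathsf S\mathcal H$, the map $\mathbf X^\top$ acts as a $q\times n'$ standard Gaussian matrix $\mathbf Y$, where $n'\le n\le q$.

Apply the first fact with $s=4$ and the second with $s=0.01$. Except with probability $0.02$:

- the singular values of $\mathbf X$ lie in $[\frac12\sqrt N,\frac32\sqrt N]$;
- those of $\mathbf Y$ are at most $6\sqrt q$;
- those of $\mathbf Y$ are at least $\frac12\sqrt q$ if $q=16n+256$, and at least $0.01/\sqrt n$ if $q=n$.

On this event,

$$
\kappa^{-1}\|\mathbf v\|\le\sqrt{N/q}\,\|\mathbf U^\top\mathbf v\|\le12\|\mathbf v\|\qquad(\mathbf v\in\mathsf S\mathcal H).
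$$

Define the encoder

$$
\mathsf Og=\big(\sqrt{1-\gamma}\,g(\emptyset),\ \sqrt{N/q}\,\mathbf U^\top\mathsf Sg\big)\in\mathbb R^d .
$$

By (iii) and (5), and since $1+24^2\le25^2$,

$$
\frac{\|g\|}{2\kappa}\le\|\mathsf Og\|\le25\|g\|\qquad(g\in\mathcal H). \tag{9}
$$

For each fixed $\mathbf v$ we have $\mathbb E_{\mathbf U}\frac Nq\|\mathbf U^\top\mathbf v\|^2=\|\mathbf v\|^2$. By (i), (5) and Markov's inequality, except with probability $0.01$,

$$
\sum_{t=0}^T\mathbb E\|\mathsf O(f_t-\Pi f_t)\|^2\le C\zeta . \tag{10}
$$

Fix $\mathbf U$ satisfying (9) and (10).

**Step 2: The metric.** Let $\mathsf O^+:\mathbb R^d\to\mathcal H$ be the pseudoinverse of the restriction of $\mathsf O$ to $\mathcal H$. Define

$$
\|\mathbf v\|_{\mathbf M}^2=\|\mathsf O^+\mathbf v\|^2+25^{-2}\|\mathbf v-\mathsf O\mathsf O^+\mathbf v\|^2 .
$$

The map $\mathsf O\mathsf O^+$ is the orthogonal projection onto $\mathsf O\mathcal H$. Hence (9) implies

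$$
\frac{\|\mathbf v\|}{25}\le\|\mathbf v\|_{\mathbf M}\le2\kappa\|\mathbf v\|,\qquad\|\mathsf Og\|_{\mathbf M}=\|g\|\quad(g\in\mathcal H). \tag{11}
$$

The reference states are $\mathbf h_t^\circ=\mathsf O\Pi f_t$. They satisfy $\|\mathbf h_t^\circ\|_{\mathbf M}\le\|f_t\|\le1$.

The cap does not increase the $\mathbf M$-distance to a reference state. Indeed, suppose $\|\mathbf h\|>50$ and put $\bar{\mathbf h}=\operatorname{cap}(\mathbf h)$. Then $\|\bar{\mathbf h}\|_{\mathbf M}\ge2$, so for $s\ge1$,

$$
\frac{d}{ds}\|s\bar{\mathbf h}-\mathbf h_t^\circ\|_{\mathbf M}^2=2s\|\bar{\mathbf h}\|_{\mathbf M}^2-2\langle\bar{\mathbf h},\mathbf h_t^\circ\rangle_{\mathbf M}\ge0 .
$$

Since $\mathbf h=s\bar{\mathbf h}$ for some $s>1$, it follows that for all $\mathbf h$,

$$
\|\operatorname{cap}(\mathbf h)-\mathbf h_t^\circ\|_{\mathbf M}\le\|\mathbf h-\mathbf h_t^\circ\|_{\mathbf M}. \tag{12}
$$

**Step 3: The comparator.** Put $\mathsf L^ig=\mathbb E_x[\phi_i(x)\mathsf L_xg]$ and

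$$
\mathbf W^\circ=\big[\mathbf h_0^\circ,\ \mathsf O\Pi\mathsf L^1\mathsf O^+,\ \dots,\ \mathsf O\Pi\mathsf L^p\mathsf O^+\big].
$$

The features are orthonormal, so Bessel's inequality and (5) give $\sum_i\|\mathsf L^ig\|^2\le\rho\|g\|^2$. The map $\mathsf O^+$ has rank at most $n$ and norm at most $2\kappa$. Using (11) and $\rho\le3/2$,

$$
\|\mathbf M^{1/2}\mathbf W^\circ\|_F^2\le1+\rho\|\mathsf O^+\|_F^2\le1+6\kappa^2n .
$$

Therefore $V_0\le C\kappa^2(n+\|\mathbf W_0\|_F^2)$.

**Step 4: Condition (A).** At $t=0$ it holds with $\xi_0=0$. For $t\ge1$, condition on $x_{1:t-1}$ and put $g=\mathsf O^+\operatorname{cap}(\mathbf h_{t-1})\in\mathcal H$. The token $x_t$ is independent of $g$ and $f_{t-1}$.

Work in the Hilbert space $L^2(\mu;L^2(\nu))$ of functions of $x_t$, and write $\mathsf Lg$ for the element $x\mapsto\mathsf L_xg$. Let $P$ be the orthogonal projection onto the functions that are linear in $\boldsymbol\phi(x)$. Then $(P\mathsf Lg)(x)=\sum_i\phi_i(x)\mathsf L^ig$, and

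$$
\mathbf W^\circ\boldsymbol\psi_t-\mathbf h_t^\circ
=\mathsf O\Pi\Big(\big[P\mathsf L(g-f_{t-1})-(I-P)\mathsf Lf_{t-1}\big](x_t)\Big).
$$

The two terms in square brackets are orthogonal. By (5), the first has squared norm at most $\rho\|g-f_{t-1}\|^2$. Since $g_t$ lies in the range of $P$, the second has squared norm at most $\mathbb E_{x_t}\|f_t-g_t\|^2$. With (11), this gives

$$
\mathbb E_{x_t}\|\mathbf W^\circ\boldsymbol\psi_t-\mathbf h_t^\circ\|_{\mathbf M}^2\le\rho\|g-f_{t-1}\|^2+\mathbb E_{x_t}\|f_t-g_t\|^2 .
$$

Next, $g-\Pi f_{t-1}=\mathsf O^+(\operatorname{cap}(\mathbf h_{t-1})-\mathbf h_{t-1}^\circ)$. Pythagoras, the definition of $\mathbf M$, and (12) yield

$$
\|g-f_{t-1}\|^2\le\|\mathbf e_{t-1}\|_{\mathbf M}^2+\|f_{t-1}-\Pi f_{t-1}\|^2 .
$$

Thus (A) holds with

$$
\xi_t=\rho\,\mathbb E\|f_{t-1}-\Pi f_{t-1}\|^2+\mathbb E\|f_t-g_t\|^2 .
$$

By (i) and (ii), $\sum_t\xi_t\le3\zeta$.

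**Step 5: Condition (B).** The loss (6) has residual $\mathbf r=(N+1)\,\mathbf c_j(\mathbf c_j^\top\mathbf h_t-z)$. The readouts satisfy $\sum_j\mathbf c_j\mathbf c_j^\top=\mathbf I$ and $\|\mathbf c_j\|\le1$. Any continuation used by a probe counts as part of the randomness of $z$. Averaging over $j$ and $z$,

$$
\mathbb E[\mathbf r\mid x,t]=\mathbf h_t-\mathsf Of_t=\mathbf e_t+\mathbf b_t,\qquad\mathbf b_t=-\mathsf O(f_t-\Pi f_t).
$$

By (10) and (11), $\sum_t\mathbb E\|\mathbf b_t\|_{\mathbf M}^2\le C\kappa^2\zeta$.

Each label $z$ has second moment at most $N\sigma^2$, so

$$
\mathbb E[\|\mathbf r\|^2\mid x,t]\le2(N+1)\big(\|\mathbf h_t\|^2+(N+1)N\sigma^2\big).
$$

Also $\|\mathbf h_t\|^2\le2\cdot25^2(1+\|\mathbf e_t\|_{\mathbf M}^2)$ and $\|\boldsymbol\psi_t\|^2\le50^2m$. Hence (B) holds with $G^2=C\kappa^2m\sigma^2N^3$.

**Step 6: The output.** Coordinate $0$ of $\mathbf h_t-\mathsf Of_t$ equals $\sqrt{1-\gamma}\,(\hat y-y)(x_{1:t})$. Consequently,

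$$
\operatorname{Err}_T(\hat y)\le2(2T+1)\sum_t\mathbb E\big(25^2\|\mathbf e_t\|_{\mathbf M}^2+\|\mathbf b_t\|^2\big).
$$

For sufficiently small $c$, the step size satisfies the hypothesis of Thm. 3.1. That theorem and (10) give

$$
\mathbb E\operatorname{Err}_T(\hat y)\le CT^3\Big(\frac{V_0}{\eta K}+\eta G^2\Big)+C_0\kappa^2T^2\zeta .
$$

The stated values of $\eta$ and $K$ make the first term at most $\varepsilon/2$. ∎

### B.2 Proof for Theorem 4.1 (Shared endings)

Set

$$
\varepsilon_1=\frac{\varepsilon}{6C_0\kappa^2T^2},\qquad
k=\Big\lceil(2T+1)\ln\frac{T+1}{\varepsilon_1}\Big\rceil,\qquad
H=T+k,
$$

$$
\lambda=\frac{\varepsilon_1}{(T+1)n},\qquad
N=\max\{\lceil200n/\lambda\rceil,\ 16q+256\}.
$$

Redefine $y$ to be zero on sequences longer than $H$. This agrees with the labels used in training. Let $\mathrm{OPT}$ be the infimum in (8), and put $\zeta=\mathrm{OPT}+3\varepsilon_1$. We verify the hypotheses of Lemma B.1.

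**A low-dimensional approximation.** Choose $y^\circ\in\mathcal R_n$ with $\operatorname{Err}_H(y^\circ)\le\mathrm{OPT}+\varepsilon_1$, and define

$$
g_t(u)=y^\circ(x_{1:t}u)\,\mathbf 1\{|u|\le k\}.
$$

Each $g_t$ is the image of the state $\mathbf s_t$ of $y^\circ$ under one fixed linear map. Hence all $g_t$ lie in a common space of dimension at most $n$, and $g_t$ is linear in $\boldsymbol\phi(x_t)$ for $t\ge1$.

Split the squared error according to the length $\ell$ of the ending. Among endings with $\ell\le k$, each total length $t+\ell\le H$ receives weight at most $\sum_\ell\nu_\ell\le1$. Longer endings contribute at most $(T+1)\gamma^{k+1}\le\varepsilon_1$. Therefore

$$
\sum_{t=0}^T\mathbb E\|f_t-g_t\|^2\le\mathrm{OPT}+2\varepsilon_1 . \tag{13}
$$

This proves (ii).

**A subspace that can be sampled.** The span of the $g_t$ may contain functions concentrated on exponentially rare endings, which a small pool would miss. We therefore use a different subspace.

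Let $f$ be the random function $f_t$, with $t$ uniform on $\{0,\dots,T\}$. The operator $g\mapsto\mathbb E[\langle f,g\rangle f]$ on $L^2(\nu)$ is positive and has trace at most one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $v_i$. Leading eigenspaces minimize the mean squared projection error, so (13) gives

$$
(T+1)\sum_{i>n}\lambda_i\le\mathrm{OPT}+2\varepsilon_1 .
$$

Let $I=\{i\le n:\lambda_i\ge\lambda\}$ and $\mathcal H=\operatorname{span}\{v_i:i\in I\}$. Then

$$
\sum_{t=0}^T\mathbb E\|f_t-\Pi f_t\|^2\le\mathrm{OPT}+2\varepsilon_1+(T+1)n\lambda=\zeta .
$$

For $i\in I$, use the pointwise representative $v_i(u)=\lambda_i^{-1}\mathbb E[\langle f,v_i\rangle f(u)]$. The random variables $\langle f,v_i\rangle/\sqrt{\lambda_i}$ are orthonormal. Bessel's inequality applied to the random variable $f(u)$ gives, for every $u$,

$$
\sum_{i\in I}\lambda_iv_i(u)^2\le\mathbb Ef(u)^2\le1 .
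$$

Thus the vector $\mathbf v(u)=(v_i(u))_{i\in I}$ satisfies $\|\mathbf v(u)\|^2\le1/\lambda$ and $\mathbb E_u\mathbf v(u)\mathbf v(u)^\top=\mathbf I$.

**Sampling the pool.** The space $\mathcal H$ does not depend on the pool. By independence,

$$
\mathbb E\Big\|\frac1N\sum_{j=1}^N\mathbf v(u_j)\mathbf v(u_j)^\top-\mathbf I\Big\|_F^2
\le\frac{\mathbb E\|\mathbf v(u)\|^4}N\le\frac n{\lambda N}\le\frac1{200}.
$$

Except with probability $0.01$, this deviation has norm at most $3/4$. In that case $\frac14\|g\|^2\le\|\mathsf Sg\|^2\le\frac74\|g\|^2$ on $\mathcal H$, which proves (iii).

For each fixed $g$, the mean of $\|\mathsf Sg\|^2$ over the pool is $\|g\|^2$. Markov's inequality gives the second part of (i), except with probability $0.01$.

Lemma B.1 now applies. The total failure probability is at most $0.07$, and

$$
\mathbb E\operatorname{Err}_T(\hat y)\le C_0\kappa^2T^2(\mathrm{OPT}+3\varepsilon_1)+\varepsilon/2=C_0\kappa^2T^2\,\mathrm{OPT}+\varepsilon .
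$$

The displayed choices, together with those in the lemma, have the claimed sizes and do not depend on the target. ∎

### B.3 Proof for Theorem 4.2 (Independent sequences)

In both parts, pad $\mathsf S$ with zero coordinates if necessary, so that $N\ge16q+256$.

**(a)** Define $k,H,y^\circ,g_t$ and $\zeta$ as in App. B.2, now with $y^\circ$ of degree at most $D$. For $\ell\le k$ and $\alpha\in\{1,\dots,p\}^\ell$ with at most $D$ entries different from $1$, set

$$
\chi_{\ell,\alpha}(u)=\nu_\ell^{-1/2}\,\mathbf 1\{|u|=\ell\}\prod_{i=1}^\ell\phi_{\alpha_i}(u_i).
$$

Here $u_i$ denotes the $i$-th token of $u$. These functions are orthonormal by (2), and there are at most $(k+1)(1+pk)^D$ of them. Define $(\mathsf Sg)_{\ell,\alpha}=\langle\chi_{\ell,\alpha},g\rangle$. A fresh sequence of length $t+\ell$ gives the unbiased estimate

$$
\tilde s_{\ell,\alpha}=\sqrt{\nu_\ell}\;\tilde y(x_{1:t+\ell})\prod_{i=1}^\ell\phi_{\alpha_i}(x_{t+i}),
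$$

whose second moment is at most $\sigma^2$.

Let $\mathcal H$ be the span of all $g_t$, so that $\dim\mathcal H\le n$. Fixing a prefix does not increase the degree, so $\mathcal H$ lies in the span of the $\chi_{\ell,\alpha}$. Hence $\mathsf S$ is an isometry on $\mathcal H$, which proves (iii). It is also a contraction on $L^2(\nu)$, so (13) proves (i) and (ii). Apply Lemma B.1.

**(b)** Let $\mathcal H$ be the space of all functions of the product of an ending. It has dimension $n=|\Gamma|$ and contains every $f_t$. With one-hot features, every function of $x_t$ is linear in $\boldsymbol\phi(x_t)$. Thus (i) and (ii) hold with $g_t=f_t$ and $\zeta=0$.

For $j\in\Gamma$, viewed as an ending of length one, set

$$
(\mathsf Sg)_j=\frac{g(j)}{\sqrt{|\Gamma|}},\qquad
\tilde s_j=\sqrt{|\Gamma|}\;\mathbf 1\{x_{t+1}=j\}\,\tilde y(x_{1:t+1}).
$$

This estimate is unbiased and has second moment at most $\sigma^2$. The product of a non-empty random ending is uniform on $\Gamma$. Therefore

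$$
\|g\|^2=(1-\gamma)g(\emptyset)^2+\gamma\|\mathsf Sg\|^2\qquad(g\in\mathcal H).
$$

Since $2/3\le\gamma<1$, condition (iii) follows. Apply Lemma B.1. ∎

### B.4 Proof for Proposition 4.3 (Noisy parities)

Let $\Sigma=\{\pm1\}$ and $\boldsymbol\phi(x)=(1,x)$, and let $Q\subseteq\{1,\dots,T\}$ be unknown. On a space with basis $\mathbf v_0,\dots,\mathbf v_T$, define

$$
\mathbf A(x)\mathbf v_{t-1}=\begin{cases}x\,\mathbf v_t,&t\in Q,\\ \mathbf v_t,&t\notin Q,\end{cases}
\qquad\mathbf A(x)\mathbf v_T=0 .
$$

Start in $\mathbf v_0$ and read out the coefficient of $\mathbf v_T$. This member of $\mathcal R_{T+1}$ outputs $\prod_{i\in Q}x_i$ at length $T$ and zero at every other length.

A parity example with noise rate $1/4$, with its label doubled, gives an unbiased label at length $T$ with $\sigma=2$. Further tokens and the zero labels at other lengths can be generated without knowing $Q$. We can therefore run the assumed algorithm on noisy parity examples.

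If $\operatorname{Err}_T(\hat y)\le0.01$, then the sign of $\hat y$ differs from the parity on at most $1\%$ of the inputs. For uniform $x$, compare this sign at $x$ and at $x$ with coordinate $i$ flipped. The comparison correctly decides whether $i\in Q$ with probability at least $0.98$. A majority vote over $O(\log(2T))$ trials for each coordinate recovers $Q$ with high probability. ∎
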